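# Randomization Accelerates First-Order Methods on Semismooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider high-dimensional minimization, from exact values and gradients, of strongly convex functions whose gradient is Lipschitz and strongly semismooth at the minimizer. This class covers regularized squared-hinge and Huber losses, as well as functions with a Lipschitz Hessian. On the classical convex classes, randomization does not improve the order of the oracle complexity. We show that on this class it helps. For condition number $\kappa$, the optimal rate over all deterministic algorithms is $1-\sqrt{2/\kappa}+O(\kappa^{-3/4})$, while the optimal randomized rate is exactly Polyak's rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. When the smoothness constant also bounds the trace of the unregularized Hessian, the gap becomes polynomial. To reach accuracy $\varepsilon\ge e^{-\kappa}$ from within the basin of Newton's method, deterministic algorithms need $\widetilde\Omega(\kappa^{1/2}\log(1/\varepsilon))$ queries, whereas $\widetilde O(\kappa^{1/3}\log^{2/3}(1/\varepsilon))$ randomized queries suffice. The algorithm takes finite differences at a random location and scale. The lower bounds come from a resisting oracle for homogeneous convex functions.

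## 1 Introduction

Many learning objectives are smooth and strongly convex but only *piecewise* twice differentiable. Examples are support vector machines with the squared hinge loss and robust regression with the Huber loss. Their gradients are strongly semismooth, which is the standard condition for quadratic convergence of Newton's method without a continuous Hessian [19]. In high dimension these problems are usually solved with gradients alone, and it is not known how much semismoothness is worth to such methods.

The optimal rates are known for the classes on either side. On quadratics with condition number $\kappa$, the distance to the minimizer contracts at Polyak's rate, about $1-2/\sqrt\kappa$ per query [14, 18]. A bound on the trace of the Hessian then lowers the complexity from $\kappa^{1/2}$ to $\kappa^{1/3}$ [1, 13]. On general smooth strongly convex functions, the optimal rate is $1-1/\sqrt\kappa$ [7, 22]. Between these classes, Van Scoy and Lessard [23] obtained the rate $1-\sqrt{2/\kappa}$ for twice continuously differentiable functions and asked for lower bounds. All of these algorithms are deterministic, and existing lower bounds suggest that random choices cannot improve on them [3, 5, 14]. We therefore ask:

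> *Can a first-order method attain the rates known for quadratics when the gradient is only semismooth, and does the answer depend on randomization?*

We prove that randomized methods can and deterministic methods cannot. A Lipschitz gradient is nearly affine on most cubes at most scales. A randomized method can therefore compute Hessian-vector products by finite differences and carry out Newton steps. Against a deterministic method, an adversary can place kinks wherever the differences are taken. The paper makes four contributions.

- We give a randomized Newton–Krylov method that needs no continuity of the Hessian. It attains Polyak's rate on the semismooth class, and no randomized method does better.
- We determine the optimal deterministic rate to be $1-\sqrt{2/\kappa}+O(\kappa^{-3/4})$. The lower bound covers every deterministic algorithm, including line searches, nonlinear conjugate gradients and quasi-Newton methods.
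- We show that any $N$ oracle answers of a smooth homogeneous convex function are also the answers of one whose Hessian has trace $O(\log N)$. Deterministic algorithms thus gain almost nothing from a trace bound.
- We deduce a polynomial separation between deterministic and randomized first-order complexity. We know of no earlier separation for a convex class defined by standard regularity conditions and accessed through exact full gradients.

### 1.1 Related Work

**Exact rates of first-order methods.** The triple momentum method [22] attains the rate $1-1/\sqrt\kappa$. Drori and Taylor [7] proved it optimal using the interpolation theory of [21]. The constant $\sqrt2$ appears in the upper bounds of Park, Park and Ryu [16] and of Van Scoy and Lessard [23]. Our deterministic method is a variant of theirs. Recent negative results concern heavy-ball and related families with constant coefficients [8, 10, 17], whereas our lower bounds place no restriction on the form of the algorithm. Adversaries that extend an observed history were also used by Grimmer, Shu and Wang [9] for smooth convex minimization.

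**Randomization and Newton–Krylov methods.** Randomization is known to help for finite sums accessed one component at a time [24] and for nonsmooth nonconvex problems [11]. For a single convex function in the classical classes, the deterministic lower bounds extend to randomized algorithms [3, 5, 14]. Newton–Krylov methods with finite differences are classical [12], but their usual analysis relies on a continuous Jacobian. We replace that assumption by quantitative differentiation, an idea from geometric analysis [2, 6]. The polynomials that exploit a trace bound come from the theory of conjugate gradients [1, 13].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\Delta$ for the Laplacian, and $t_+=\max\{t,0\}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We call $\Psi$ *homogeneous* if $\Psi(tz)=t^2\Psi(z)$ for all $t\ge0$. Logarithms are natural unless a base is shown. Throughout, $\kappa>1$ and
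$$\mu=\frac1\kappa,\qquad \varrho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Problem setup.** An algorithm queries points $x_1,\dots,x_N\in\mathbb R^d$ adaptively, receives $(f(x_j),\nabla f(x_j))$, and outputs a point $\hat x$. It knows the dimension and the class $\mathcal C$ containing $f$. Let $x^*$ be the minimizer of $f$, and let $\varepsilon\in(0,1/2]$.

Define $N^{\rm det}(\mathcal C,\varepsilon)$ as the least $N$ such that, in every dimension, some deterministic algorithm with $N$ queries achieves $\|\hat x-x^*\|\le\varepsilon$ on all of $\mathcal C$. Define $N^{\rm rand}(\mathcal C,\varepsilon)$ in the same way for randomized algorithms that succeed on each $f$ with probability at least $1-\delta$. Here $\delta\in(0,1/2]$ is fixed, and none of our query bounds depends on it. The *optimal rates* are defined by
$$\frac1{\log(1/\rho^{\bullet}(\mathcal C))}=\limsup_{\varepsilon\to0}\frac{N^{\bullet}(\mathcal C,\varepsilon)}{\log(1/\varepsilon)},\qquad \bullet\in\{{\rm det},{\rm rand}\}.$$

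**Assumptions.** We normalize the smoothness constant and the initial distance to one.

**Assumption 1 (Conditioning).** The function $f$ is $\mu$-strongly convex and $1$-smooth, and $\|x^*\|\le1$.

The Hessian then exists almost everywhere, is symmetric, and satisfies $\mu I\preceq\nabla^2f\preceq I$.

**Assumption 2 (Strong semismoothness at the minimizer).** For almost every $x$,
$$\|\nabla f(x)-\nabla^2f(x)(x-x^*)\|\le M\|x-x^*\|^2 .$$

**Assumption 3 (Trace bound).** For almost every $x$, $\operatorname{tr}(\nabla^2f(x)-\mu I)\le1-\mu$.

Let $\mathcal S_{\kappa,M}$ be the class defined by Assumptions 1–2, and $\mathcal T_{\kappa,M}$ the class defined by Assumptions 1–3.

Assumption 2 holds for some finite $M$ if $f$ has a Lipschitz Hessian or is quadratic on each of finitely many polyhedra. It holds with $M=0$ exactly when $f(x^*+\cdot)-f(x^*)$ is homogeneous (Lemma 7). Assumption 3 is the usual situation in regularized learning. It holds for
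$$f(x)=\frac\mu2\|x\|^2+\frac{1-\mu}{m}\sum_{i=1}^m\phi_i(\langle a_i,x\rangle)$$
whenever $\|a_i\|\le1$ and each $\phi_i$ is convex and $1$-smooth.

**Remark 1.** The class $\mathcal S_{\kappa,M}$ differs from the $C^2$ class of [23]. It permits kinks of the gradient at the minimizer, and our deterministic lower bounds use them. We make no claim about the optimal rate on the $C^2$ class.

## 3 Main Results

### 3.1 Random Linearization

Under Assumption 2, one Newton step reduces the error from $r$ to $O(\kappa Mr^2)$. To compute that step from gradients, we need many finite differences that all agree with a single symmetric matrix. No fixed step length ensures this for every $f$, so we choose the base point and the step length at random.

**Averaged Hessians.** For an axis-parallel cube $Q$, let $H_Q$ be the average of $\nabla^2f$ over $Q$. Call a symmetric matrix $H$ *admissible* for $\mathcal S_{\kappa,M}$ if $\mu I\preceq H\preceq I$. Call it admissible for $\mathcal T_{\kappa,M}$ if also $\operatorname{tr}(H-\mu I)\le1-\mu$. Both conditions are convex, so $H_Q$ is admissible for the class of $f$.

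**Random cubes.** Given a cube $Q_0\subset\mathbb R^d$ and $\xi,\delta'\in(0,1)$, put
$$b=\lceil 6d^{3/2}/\xi\rceil,\qquad K=\lceil d\,b^{d+2}/\delta'\rceil .$$
Draw $k$ uniformly from $\{0,\dots,K-1\}$, divide $Q_0$ into $b^{kd}$ congruent cubes, and select one uniformly. Denote the law of the selected cube by $\mathcal D(Q_0,\xi,\delta')$.

**Proposition 1 (Random linearization).** *Let Assumption 1 hold, and let $Q\sim\mathcal D(Q_0,\xi,\delta')$ have center $x$ and side length $2h$. With probability at least $1-\delta'$,*
$$\left\|\frac{\nabla f(x+hv)-\nabla f(x)}h-H_Qv\right\|\le\xi\qquad\text{for all }\|v\|\le1. \tag{1}$$

**Discussion of Proposition 1.** This is an elementary form of quantitative differentiation [2, 6], stated with a distribution that does not depend on $f$. Since (1) holds in all directions at once, the directions may be chosen adaptively. Each product with $H_Q$ costs one query. The dimension and the failure probability affect the size of the cube but not the number of queries.

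### 3.2 Algorithm: CubeNewton

A *$\gamma$-family of degree $n$* is a compact set $\mathcal P$ of real polynomials $p(\lambda)=\sum_{j=0}^np_j\lambda^j$ with $p_0=1$ such that
$$\min_{p\in\mathcal P}\|p(H)\|\le\gamma\mu/4\qquad\text{for every admissible }H.$$
Lemma 2 below constructs such families. Define the target radii
$$r_0=\min\{1,(16\kappa M)^{-1}\},\qquad r_{i+1}=\max\{\varepsilon,\,8\kappa Mr_i^2\},$$
and let $J$ be the first index with $r_J\le\varepsilon$. Until then, $8\kappa Mr_i\le2^{-2^i}$. Hence $J\le2+\log_2\log_2(1/\varepsilon)$, and $J=1$ if $M=0$.

> **Algorithm 1: CubeNewton**
>
> If $r_0=1$, set $c_0=0$. Otherwise, use Nesterov's method to find $c_0$ with $\|c_0-x^*\|\le r_0$.
>
> For $i=0,\dots,J-1$:
>
> 1. Set $\gamma_i=r_{i+1}/(2r_i)$ and take a $\gamma_i$-family $\mathcal P$ of degree $n$. Put $B=\max_{p\in\mathcal P}\sum_j|p_j|$ and $\xi=\gamma_i/(28\kappa nB)$.
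> 2. Let $Q_0$ be the cube of diameter $\xi r_i$ centered at $c_i$. Draw $Q\sim\mathcal D(Q_0,\xi,\delta/J)$, with center $x$ and side length $2h$.
> 3. Query $w_0=\nabla f(x)$. For $j=0,\dots,n-1$, set
> $$w_{j+1}=\frac{\|w_j\|}{h}\Big(\nabla f\big(x+hw_j/\|w_j\|\big)-w_0\Big),$$
> or $w_{j+1}=0$ if $w_j=0$.
> 4. Choose $\hat p\in\mathcal P$ minimizing $\|\sum_jp_jw_j\|$, and set $c_{i+1}=x+\sum_{j=1}^n\hat p_jw_{j-1}$.
>
> Output $c_J$.

Each pass through the loop is a *block* of at most $n+1$ queries. Let $N_0$ be the number of queries used to find $c_0$. Then $N_0=0$ if $M\le1/(16\kappa)$. In general, Lemma 8 gives
$$N_0\le\big\lceil\sqrt\kappa\log\big((\kappa+1)/r_0^2\big)\big\rceil .$$

**Remark 2 (Precision).** We work in the standard oracle model with exact real arithmetic. The step $h$ can be extremely small, so Algorithm 1 establishes a query bound and is not proposed for floating-point use.

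### 3.3 Complexity Bounds

We begin with the guarantee for one block.

**Lemma 1 (One block).** *If $\|c_i-x^*\|\le r_i$, then $\|c_{i+1}-x^*\|\le r_{i+1}$ with conditional probability at least $1-\delta/J$.*

The first theorem identifies the optimal rates on the semismooth class.

**Theorem 1 (Optimal rates).** *Let $M\ge0$. For every $\kappa>1$,*
$$\rho^{\rm rand}(\mathcal S_{\kappa,M})=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*Let $\bar\rho\in(0,1)$ solve $\kappa(1-\bar\rho)^2=1+\bar\rho$. For every $\kappa\ge4096$,*
$$\left(1-\sqrt{\frac{8(1+8\kappa^{-1/4})}{\kappa}}\right)^{1/2}\le\rho^{\rm det}(\mathcal S_{\kappa,M})\le\bar\rho .$$
*In particular, $\rho^{\rm det}(\mathcal S_{\kappa,M})=1-\sqrt{2/\kappa}+O(\kappa^{-3/4})$.*

The second theorem shows that the gap is polynomial under the trace bound.

**Theorem 2 (Polynomial separation).** *There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $M\ge0$ and $e^{-\kappa}\le\varepsilon\le1/2$,*
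$$N^{\rm det}(\mathcal T_{\kappa,M},\varepsilon)\ge\frac1{15}\sqrt{\frac{\kappa}{\log\kappa}}\,\log\frac1\varepsilon,\qquad
N^{\rm rand}(\mathcal T_{\kappa,M},\varepsilon)\le N_0+O\Big(J\kappa^{1/3}\log^{2/3}\frac\kappa\varepsilon\Big).$$

**Discussion of Theorems 1 and 2.** For large $\kappa$, Theorem 1 says that determinism costs a factor $\sqrt2$ in queries per digit of accuracy. In Theorem 2, Nesterov's method matches the deterministic bound up to logarithmic factors.

If $M\le1/(16\kappa)$, the randomized complexity in Theorem 2 is at most the $2/3$ power of the deterministic one, up to logarithmic factors. Larger $M$ adds only the cost $N_0$, which does not depend on $\varepsilon$. For example, with $M=1$ and $\varepsilon=e^{-\sqrt\kappa}$, the two bounds are $\widetilde\Omega(\kappa)$ and $\widetilde O(\kappa^{2/3})$.

Both deterministic lower bounds hold in dimension $2N+2$, even when the optimal value is known.

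### 3.4 Complexity Analysis

We now state the remaining ingredients. The first two give the upper bounds, and the last three give the lower bounds. Full proofs are in the appendices.

**Residual polynomials.** Chebyshev polynomials handle the general class. Under the trace bound, the few large eigenvalues can first be removed by placing roots on them, as in [1].

**Lemma 2 (Polynomial families).** *Let $\gamma\in(0,1]$ and $\Lambda=\log(8\kappa/\gamma)$. There is a $\gamma$-family of degree $\lceil\Lambda/\log(1/\varrho_\kappa)\rceil$ for $\mathcal S_{\kappa,M}$, and one of degree $2\lceil\max\{\Lambda,(\kappa\Lambda^2)^{1/3}\}\rceil$ for $\mathcal T_{\kappa,M}$.*

**Deterministic momentum.** For a homogeneous objective, the analysis may compare each iterate with a *rescaled* copy of its predecessor. This improves the contraction of the usual potential function.

**Lemma 3 (Deterministic upper bound).** *For all $\kappa>1$ and $M\ge0$, $\rho^{\rm det}(\mathcal S_{\kappa,M})\le\bar\rho$.*

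**Resisting oracle.** The adversary hides a component of $x^*$ orthogonal to everything the algorithm has seen. At each query it reveals a fraction $s^2$ of the squared length of that component. The difficulty is to keep all answers consistent with one homogeneous convex function. We maintain the interpolation inequalities with a margin, and show that the margin released in one step pays for the next answer.

**Lemma 4 (Resisting oracle).** *Let $\kappa\ge4096$, $\theta=8\kappa^{-1/4}$ and $s=(8\mu(1+\theta))^{1/4}$. Consider a deterministic algorithm making $N\ge1$ queries in dimension $d\ge2N+2$. There are a unit vector $x^*$ and a convex, $1$-smooth, homogeneous $\Psi$ such that, on*
$$f(x)=\frac\mu2\|x-x^*\|^2+(1-\mu)\Psi(x-x^*), \tag{2}$$
*the output satisfies $\|\hat x-x^*\|\ge(1-s^2)^{N/2}$.*

**Trace reduction.** The function in (2) may have a Hessian with large trace. Since the algorithm inspects only $N$ points, we are free to change it elsewhere.

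**Lemma 5 (Trace reduction).** *Let $\Psi$ be convex, $1$-smooth and homogeneous on $\mathbb R^d$. Let $z_1,\dots,z_N\in\mathbb R^d$ and $\tau=11\log(3N)$. There is a convex, $\tau$-smooth, homogeneous $\widetilde\Psi$, with $\Delta\widetilde\Psi\le\tau$ almost everywhere, that has the same value and gradient as $\Psi$ at every $z_i$.*

**Randomized lower bound.** For completeness, we also show that randomization cannot improve on Polyak's rate. The proof combines Nesterov's tridiagonal example [15] with the reduction to block Krylov methods of [4].

**Lemma 6 (Quadratics).** *For all $\kappa>1$ and $M\ge0$, $\rho^{\rm rand}(\mathcal S_{\kappa,M})\ge\varrho_\kappa$.*

## 4 Conclusion

Under strong semismoothness, randomized first-order methods recover the rates known for quadratics, and deterministic methods do not. The loss is a factor $\sqrt2$ under ordinary smoothness and a polynomial factor under a trace bound. We have not proved a matching randomized lower bound for the trace class. It also remains open how much numerical precision the separation requires.

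## Appendix A. Proof of Proposition 1

Each cube $Q$ at level $k$ has $b^d$ children $Q'$ at level $k+1$, and $H_Q$ is the mean of their matrices $H_{Q'}$. Therefore
$$\operatorname{var}(Q):=b^{-d}\sum_{Q'}\|H_{Q'}-H_Q\|_F^2=b^{-d}\sum_{Q'}\|H_{Q'}\|_F^2-\|H_Q\|_F^2 .$$
Averaged over cubes and levels, the right side telescopes. Since $\|H_Q\|_F^2\le d$, we get $\mathbb E\operatorname{var}(Q)\le d/K$. By Markov's inequality, $\operatorname{var}(Q)\le b^{-d-2}$ with probability at least $1-\delta'$. On this event, every child satisfies $\|H_{Q'}-H_Q\|\le1/b$.

The map $G(z)=\nabla f(z)-H_Qz$ is $1$-Lipschitz. Let $\ell=2h/b$ be the side length of a child. Suppose that $z,z'\in Q$ differ only in coordinate $i$. They lie in the two end cubes of a row of at most $b$ children. Let $G_-$ and $G_+$ be the averages of $G$ over the two end faces of that row. Integrating $\partial_iG$ over the row gives
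$$\|G_+-G_-\|=\Big\|\ell\sum_{Q'\text{ in the row}}(H_{Q'}-H_Q)e_i\Big\|\le\ell .$$
Each of $G(z),G(z')$ is within $\sqrt d\,\ell$ of the corresponding face average. Hence $\|G(z)-G(z')\|\le3\sqrt d\,\ell$.

Changing one coordinate at a time, any two points of $Q$ satisfy
$$\|G(z)-G(z')\|\le3d^{3/2}\ell\le\xi h .$$
Taking $z=x+hv$ and $z'=x$ proves (1). ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

Write $r=r_i$, $\gamma=\gamma_i$ and $H=H_Q$, and work on the event (1). Every $z\in Q$ satisfies $\|z-x^*\|\le2r$ and $\|z-x\|\le\xi r$. In particular, $\|w_0\|\le2r$.

**Newton error.** For almost every $z\in Q$,
$$w_0-\nabla^2f(z)(x-x^*)=\big[\nabla f(z)-\nabla^2f(z)(z-x^*)\big]+\big[w_0-\nabla f(z)\big]+\nabla^2f(z)(z-x).$$
Averaging over $Q$ and using Assumption 2 gives
$$\|w_0-H(x-x^*)\|\le4Mr^2+2\xi r. \tag{3}$$

**Error of the linear solve.** By (1), $\|w_{j+1}-Hw_j\|\le\xi\|w_j\|$. Since $\|H\|\le1$ and $n\xi\le1$, induction gives
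$$\|w_j-H^jw_0\|\le\big((1+\xi)^j-1\big)\|w_0\|\le4n\xi r\qquad(j\le n).$$
Put $E=4nB\xi r$. Every $p\in\mathcal P$ then satisfies $\|\sum_jp_jw_j-p(H)w_0\|\le E$. By the choice of $\hat p$,
$$\|\hat p(H)w_0\|\le\gamma\mu r/2+2E. \tag{4}$$

The point $c_{i+1}$ is within $E$ of $x+H^{-1}(\hat p(H)-I)w_0$. Using $\|H^{-1}\|\le\kappa$, (3) and (4), we obtain
$$\|c_{i+1}-x^*\|\le4\kappa Mr^2+\frac{\gamma r}2+14\kappa nB\xi r=4\kappa Mr^2+\gamma r\le r_{i+1}.\qquad∎$$

### B.2 Proof of Lemma 2

For $\mathcal S_{\kappa,M}$, take the single polynomial of Lemma 8(a) for the interval $[\mu,1]$. At the stated degree, it is bounded there by $2e^{-\Lambda}=\gamma\mu/4$.

For $\mathcal T_{\kappa,M}$, let $m=\lceil\max\{\Lambda,(\kappa\Lambda^2)^{1/3}\}\rceil$. Let $C_m$ be the degree-$m$ polynomial of Lemma 8(a) for $[\mu,\mu+1/m]$, and set
$$\mathcal P=\Big\{C_m(\lambda)\prod_{j=1}^m(1-t_j\lambda):t_1,\dots,t_m\in[0,\kappa]\Big\}.$$
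An admissible $H$ has at most $m$ eigenvalues above $\mu+1/m$. Take their reciprocals as values of $t_j$, and set the other $t_j$ to zero. The product vanishes at these eigenvalues and lies in $[0,1]$ at all others. Thus
$$\|p(H)\|\le2\exp\Big(-\frac{2m}{\sqrt{1+\kappa/m}}\Big)\le2\exp\big(-\min\{m,\,m^{3/2}\kappa^{-1/2}\}\big)\le2e^{-\Lambda}.\qquad∎$$

### B.3 Proof of Lemma 3

Write $\rho=\bar\rho$ and $\zeta=2\mu/(1-\rho)$. The equation defining $\rho$ is equivalent to $\rho(1+\zeta)=1-\mu$. Starting from $x_1=v_0=c$, iterate
$$y_k=x_k-\nabla f(x_k),\qquad v_k=\rho v_{k-1}+(1-\rho)\big(x_k-\kappa\nabla f(x_k)\big),\qquad x_{k+1}=\frac{y_k+\zeta v_k}{1+\zeta}.$$
The method commutes with translations, so we may assume $x^*=0$ and $f(0)=0$.

**Homogeneous objectives.** Define
$$u(x)=\nabla f(x)-\mu x,\qquad y(x)=x-\nabla f(x),\qquad \phi(x)=\tfrac12\langle u(x),y(x)\rangle .$$
The function $F=f-\frac\mu2\|\cdot\|^2$ is convex and $(1-\mu)$-smooth, with gradient $u$. We have $u+y=(1-\mu)x$, so Euler's identity gives $(1-\mu)F=\frac12\|u\|^2+\phi$. Substituting into Lemma 8(b) yields
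$$\langle u(x),y(x')\rangle\le\phi(x)+\phi(x'). \tag{5}$$
Taking $x'=0$ shows that $\phi\ge0$.

Let $u_k=u(x_k)$ and $z_k=\zeta v_k$. The iteration becomes
$$z_{k+1}=\rho z_k-2u_{k+1},\qquad y_{k+1}-\rho y_k=\rho z_k-u_{k+1}.$$
Apply (5) with $x=x_{k+1}$ and $x'=\rho x_k$. By homogeneity,
$$\phi(x_{k+1})-\rho^2\phi(x_k)\le\langle u_{k+1},y_{k+1}-\rho y_k\rangle=\tfrac14\big(\rho^2\|z_k\|^2-\|z_{k+1}\|^2\big).$$
So $\phi(x_k)+\frac14\|z_k\|^2$ contracts by the factor $\rho^2$ at each step. It follows that $\|v_n\|\le C_\kappa\rho^n\|c\|$, where $C_\kappa$ depends only on $\kappa$.

**General $M$.** Let $f_0$ be the homogeneous function of Lemma 7, and run $n$ steps on $f$ and on $f_0$ from the same point $c$. Both gradients are $1$-Lipschitz, and they differ at $x$ by at most $M\|x\|^2$. By induction on the steps, the two outputs differ by at most $C_{n,\kappa}M\|c\|^2$, for a constant independent of the dimension.

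Hence $\|v_n\|\le2C_\kappa\rho^n\|c\|$ on $f$ whenever $\|c\|$ is below a threshold depending only on $n,\kappa,M$. Lemma 8(c) reaches this threshold at a cost independent of $\varepsilon$. Take $n$ so large that $2C_\kappa\rho^n<1$, and restart every $n$ steps. Then
$$\limsup_{\varepsilon\to0}\frac{N^{\rm det}(\mathcal S_{\kappa,M},\varepsilon)}{\log(1/\varepsilon)}\le\frac n{n\log(1/\rho)-\log(2C_\kappa)}.$$
Letting $n\to\infty$ finishes the proof. ∎

### B.4 Proof of Lemma 4

The hypotheses give $\theta\le1$ and $s^2\le4\sqrt\mu=\theta^2/16$. Set
$$C=2\mu,\qquad S=\theta\mu,\qquad D=\mu s^2 .$$
We will use the relations
$$C+2S=\frac{s^4}4,\qquad\frac{2C^2}{s^2}=\frac D{1+\theta},\qquad\frac{16D}S\le\theta,\qquad S\le C. \tag{6}$$

**Step 1: The invariant.** The adversary maintains a subspace $V$ containing all past queries $x_j$ and returned gradients $g_j$. It also maintains $a\in V$ and $R>0$ with $\|a\|^2+R^2=1$. Initially $V=\{0\}$, $a=0$ and $R=1$. Define
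$$u_j=g_j-\mu(x_j-a),\qquad y_j=x_j-a-g_j,\qquad\Gamma_{ji}=\langle u_j,y_i\rangle-CR^2 .$$
The invariant is
$$\sigma_j^2:=\Gamma_{jj}\ge SR^2,\qquad\Gamma_{ji}\le\sigma_i\sigma_j\quad\text{for all }i,j, \tag{7}$$
where each $\sigma_j$ is positive.

Given a new query $x$, enlarge $V$ to contain it and choose a unit vector $e\perp V$. The adversary updates
$$a'=a-Rse,\qquad R'=R\sqrt{1-s^2},\qquad V'=V+\mathbb Re .$$
It returns the gradient
$$g=u+\mu(x-a)+te$$
and the value $\frac12\langle g,x-a'\rangle$. The vector $u\in V$ and the scalar $t$ are chosen below.

Condition (7) is unchanged when $R$ and all vectors are scaled together. We therefore take $R=1$ in Steps 2–5.

**Step 2: The updated quantities.** Put $q=(1-\mu)(x-a)$ and $y=q-u$. After the update, each old pair becomes $(u_j-\mu se,\ y_j+se)$. The new pair, which we index by $+$, is $(u+(t-\mu s)e,\ y+(s-t)e)$. Direct expansion gives
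$$\begin{aligned}
\Gamma'_{ji}&=\Gamma_{ji}+D,\\
\Gamma'_{+i}&=\langle u,y_i\rangle+ts-C+D,\\
\Gamma'_{j+}&=\langle u_j,y\rangle+\mu ts-C+D,\\
\Gamma'_{++}&=\langle u,y\rangle+(1+\mu)ts-t^2-C+D .
\end{aligned} \tag{8}$$
Thus $\sigma_j'=(\sigma_j^2+D)^{1/2}$. By Cauchy–Schwarz, (7) continues to hold among the old indices.

**Step 3: A one-parameter family of answers.** Let $\Pi\subset\mathbb R\times V$ be the convex hull of $(\sqrt S,0)$ and the points $(-C,u_j)/\sigma_j$. By (7), every $(\nu,v)\in\Pi$ satisfies
$$\nu+\langle v,y_i\rangle\le\sigma_i\quad\text{for all }i,\qquad-C/\sqrt S\le\nu\le\sqrt S. \tag{9}$$
For $\alpha>0$, let $(\nu,v)$ be the maximizer over $\Pi$ of
$$\nu\Big(1-\frac{2C}{s^2}\Big)+\langle v,q\rangle-\alpha\Big(\frac{\nu^2}{s^2}+\frac{\|v\|^2}2\Big). \tag{10}$$
The objective is strictly concave, so the maximizer is unique and continuous in $\alpha$. Set
$$u=\alpha v,\qquad t=\frac{C+\alpha\nu}s,\qquad\lambda=1-\frac{2t}s,\qquad\beta=\lambda\nu+\langle v,y\rangle,$$
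and
$$\omega=(\lambda-1)C+\mu ts=-\Big(\frac{2C}s-\mu s\Big)t .$$

The gradient of (10) at the maximizer is $(\lambda,y)$. By first-order optimality, $\beta$ is the maximum of $\langle(\lambda,y),\cdot\rangle$ over $\Pi$. In particular,
$$\beta\ge\lambda\sqrt S,\qquad\langle u_j,y\rangle-\lambda C\le\beta\sigma_j. \tag{11}$$
Also, (6) and (9) give
$$|\omega|\le\frac{2C|t|}s\le D\Big(1+\frac\alpha{\sqrt S}\Big). \tag{12}$$

Define two vectors in $\mathbb R^2$:
$$U=(\alpha,\sqrt D),\qquad W=\Big(\beta,\frac{D+\omega}{\sqrt D}\Big).$$
We have $\alpha\nu=ts-C$, $\langle u,y\rangle=\alpha\beta-\lambda(ts-C)$ and $(1-\lambda)ts=2t^2$. Combining these identities with (8), (9) and (11) yields
$$\begin{aligned}
\Gamma'_{+i}&\le\alpha\sigma_i+D\le\|U\|\sigma'_i,\\
\Gamma'_{j+}&\le\beta\sigma_j+D+\omega\le\|W\|\sigma'_j,\\
\Gamma'_{++}&=\alpha\beta+D+\omega+t^2=\langle U,W\rangle+t^2 .
\end{aligned} \tag{13}$$

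**Step 4: Choice of $\alpha$.** We claim that some $\alpha>0$ satisfies both $\|U\|=\|W\|$ and $\alpha\nu\le2S$.

Whenever $\alpha\nu\le2S$, (6) gives $t\le s^3/4$. Then $\lambda\ge1-s^2/2$, and (11) implies
$$\beta\ge(1-s^2/2)\sqrt S. \tag{14}$$
Consider the continuous function
$$F(\alpha)=\|U\|^2-\|W\|^2=\alpha^2+D-\beta^2-\frac{(D+\omega)^2}D .$$
For small $\alpha$ we have $\alpha\nu<2S$. Then $F(\alpha)<0$, by (14) and $D\le S/16$. There are two cases.

*Case 1: $\alpha\nu<2S$ for all $\alpha$.* Then $\beta>0$. Moreover,
$$\beta=\nu\Big(1-\frac{2C}{s^2}\Big)+\langle v,q\rangle-\alpha\Big(\frac{2\nu^2}{s^2}+\|v\|^2\Big)$$
is bounded above independently of $\alpha$. By (12), $(D+\omega)^2/D\le D(2+\alpha/\sqrt S)^2$. Since $D<S$, it follows that $F(\alpha)\to\infty$.

*Case 2: there is a smallest $\alpha_1$ with $\alpha_1\nu=2S$.* At this point $\nu>0$, and (9) gives $\alpha_1\ge2\sqrt S$. Any convex combination representing $(\nu,v)$ puts positive weight on $(\sqrt S,0)$. That vertex therefore attains the maximum $\beta$, so $\beta=\lambda\sqrt S\in(0,\sqrt S)$. Since $t=s^3/4$, we also have $0\le-\omega\le Cs^2/2=D$. Hence $F(\alpha_1)\ge3S>0$.

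In both cases, the intermediate value theorem proves the claim.

**Step 5: The invariant is preserved.** Fix such an $\alpha$. The equality $\|U\|=\|W\|$ means that $\alpha^2-\beta^2=\omega(2D+\omega)/D$. Therefore
$$\|U-W\|^2=\frac{\omega^2}D\left(1+\frac{(2D+\omega)^2}{D(\alpha+\beta)^2}\right). \tag{15}$$
By (12) and (6), $\omega^2/D\le2t^2/(1+\theta)$. By (14), $\beta\ge\frac34\sqrt S$, so (12) also gives
$$|2D+\omega|\le\frac D{\sqrt S}\big(3\sqrt S+\alpha\big)\le\frac{4D}{\sqrt S}(\alpha+\beta).$$
The bracket in (15) is thus at most $1+16D/S\le1+\theta$, and $\|U-W\|^2\le2t^2$. By (13) and (14),
$$\Gamma'_{++}=\|W\|^2+t^2-\tfrac12\|U-W\|^2\ge\|W\|^2\ge\beta^2\ge S(1-s^2).$$
In particular, $\sigma'_+\ge\|U\|=\|W\|$. The first two lines of (13) now establish (7) for the new index.

**Step 6: Constructing the function.** After $N$ queries, $\dim V\le2N$ and $R=(1-s^2)^{N/2}$. Choose a unit vector $\ell$ orthogonal to $V$ and to $\hat x$, and set $x^*=a-R\ell$. Then $\|x^*\|=1$ and $\|\hat x-x^*\|\ge R$.

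Define
$$\bar u_j=g_j-\mu(x_j-x^*)=u_j-\mu R\ell,\qquad\bar y_j=x_j-x^*-g_j=y_j+R\ell,$$
and $\bar\sigma_j=(\sigma_j^2+\mu R^2)^{1/2}$. By (7) and Cauchy–Schwarz,
$$\langle\bar u_j,\bar y_i\rangle=\Gamma_{ji}+\mu R^2\le\bar\sigma_i\bar\sigma_j,$$
with equality when $i=j$. Set
$$\Phi(y)=\frac12\max_j\frac{\langle\bar u_j,y\rangle_+^2}{\bar\sigma_j^2},\qquad\Psi(z)=\min_y\Big\{\Phi(y)+\frac12\|z-y\|^2\Big\}.$$
At $\bar y_i$, the maximum is attained by $j=i$, so $\bar u_i\in\partial\Phi(\bar y_i)$. The function $\Psi$ is homogeneous. By Lemma 8(d), it is convex and $1$-smooth, and $\nabla\Psi(\bar u_i+\bar y_i)=\bar u_i$.

Since $\bar u_i+\bar y_i=(1-\mu)(x_i-x^*)$, homogeneity gives $(1-\mu)\nabla\Psi(x_i-x^*)=\bar u_i$. The function (2) therefore has $\nabla f(x_i)=g_i$.

Finally, Euler's identity gives $f(x_i)=\frac12\langle g_i,x_i-x^*\rangle$. This equals the value returned at step $i$, because $\ell$ and all later updates of $a$ are orthogonal to $g_i$. So $f$ reproduces the entire transcript. ∎

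### B.5 Proof of Lemma 6

Fix $N$, and write $\varrho=\varrho_\kappa$ and $n=N+2$. Let $T$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. By Gershgorin's theorem,
$$A=\mu I+\frac{1-\mu}4T$$
has spectrum in $[\mu,1]$. Let $v$ be the unit vector proportional to $(1,\varrho,\dots,\varrho^{n-1})$. Since $\varrho+\varrho^{-1}-2=4\mu/(1-\mu)$, the vector $Av$ is a multiple of $e_1$.

Fix a unit vector $w\in\mathbb R^m$, and let $O$ be a uniformly random orthogonal matrix on $\mathbb R^n\otimes\mathbb R^m$. The quadratic
$$f(x)=\tfrac12\langle Ox,(A\otimes I)Ox\rangle-\langle Av\otimes w,Ox\rangle$$
belongs to $\mathcal S_{\kappa,0}$, and $Ox^*=v\otimes w$.

Fix the algorithm's random seed. We reveal $O$ on a growing subspace $V$, starting with the span of $O^\top(e_1\otimes w)$. Conditional on what has been revealed, $O$ is a uniformly random isometry from $V^\perp$ to $(OV)^\perp$.

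For each query $x$, first reveal the image of its component orthogonal to $V$. The direction of that image can be sampled by projecting a fresh standard Gaussian vector onto $(OV)^\perp$. Then reveal the preimage of $(A\otimes I)Ox$, which determines the oracle answer. For the output $\hat x$, perform only the first operation.

This uses at most $N+1$ independent Gaussian vectors, which we draw in advance. Let $Z\subset\mathbb R^m$ be the span of their $n(N+1)$ blocks. Since $A$ is tridiagonal, induction on the queries gives
$$O\hat x\in\operatorname{span}(e_1,\dots,e_{N+1})\otimes w+\mathbb R^n\otimes Z .$$
Thus $O\hat x$ is orthogonal to $e_n\otimes P_{Z^\perp}w$, where $P$ denotes orthogonal projection. It follows that
$$\|\hat x-x^*\|\ge v_n\|P_{Z^\perp}w\|\ge\sqrt{1-\varrho^2}\,\varrho^{N+1}\|P_{Z^\perp}w\| .$$
We have $\mathbb E\|P_Zw\|^2\le n(N+1)/m$. For large $m$, the last factor is therefore at least $1/2$ with probability at least $3/4$. By averaging, the same error bound holds with this probability for some fixed $O$. This proves the claim. ∎

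### B.6 Proof of Theorem 1

By Lemma 1 and a union bound, Algorithm 1 succeeds with probability at least $1-\delta$. Since $\prod_{i<J}2\gamma_i\ge\varepsilon$, Lemma 2 bounds its number of queries by
$$N_0+2J+\frac{\log(1/\varepsilon)+J\log(16\kappa)}{\log(1/\varrho_\kappa)}.$$
As $J=o(\log(1/\varepsilon))$, this gives $\rho^{\rm rand}\le\varrho_\kappa$. Lemma 6 gives the reverse inequality.

The function (2) belongs to $\mathcal S_{\kappa,0}\subset\mathcal S_{\kappa,M}$. Lemmas 3 and 4 therefore give $\sqrt{1-s^2}\le\rho^{\rm det}\le\bar\rho$. Both ends are $1-\sqrt{2/\kappa}+O(\kappa^{-3/4})$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 5

We place $\widetilde\Psi$ between one lower function and $N$ upper functions that touch it. The construction is the iteration for least excessive majorants from optimal stopping [20]. The upper functions use the standard smoothing of a maximum by an $\ell_p$ norm [14].

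**Lower function.** Note that $\Psi\ge0$. Let $u_j=\nabla\Psi(z_j)$ and $v_j=u_j/\sqrt{2\Psi(z_j)}$. If $\Psi(z_j)=0$, then $u_j=0$ and we set $v_j=0$. Define
$$\Psi_0(z)=\tfrac12\max_j\langle v_j,z\rangle_+^2,\qquad\ell_i(z)=\Psi(z_i)+\langle u_i,z-z_i\rangle .$$
By Euler's identity, the tangent plane of $\Psi$ at $tz_j$ is $t\langle u_j,z\rangle-t^2\Psi(z_j)$. Its supremum over $t\ge0$ is $\frac12\langle v_j,z\rangle_+^2$. Hence $\ell_i\le\Psi_0\le\Psi$.

**Upper functions.** Fix $i$. Let $P_j$ be the orthogonal projection onto $\operatorname{span}(u_i,u_j)$, and put $z'=z_i+P_j(z-z_i)$. Then $\langle v_j,z'\rangle=\langle v_j,z\rangle$ and $\ell_i(z')=\ell_i(z)$. Smoothness gives
$$\tfrac12\langle v_j,z\rangle_+^2\le\Psi(z')\le\ell_i(z)+\tfrac12\|P_j(z-z_i)\|^2 .$$
Choose an orthonormal basis for the range of each $P_j$. Let $A_i$ have these at most $2N$ unit vectors as its rows. With $p=2\log(3N)>2$, we obtain
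$$\Psi_0(z)\le\Psi_i(z):=\ell_i(z)+\|A_i(z-z_i)\|_p^2 .$$

The function $a\mapsto\|a\|_p^2$ has a Lipschitz gradient. Away from zero, its Hessian is at most $2(p-1)\|a\|_p^{2-p}\operatorname{diag}(|a_k|^{p-2})$. Since the rows of $A_i$ are unit vectors, Hölder's inequality gives, almost everywhere,
$$\Delta\Psi_i\le2(p-1)(2N)^{2/p}\le4e\log(3N)\le\tau. \tag{16}$$

**Construction.** Let $\mathsf H_t\phi(z)=\mathbb E\,\phi(z+\sqrt t\,X)$, where $X$ is a standard Gaussian vector. Define
$$\mathcal M\phi=\sup_{t\ge0}\big(\mathsf H_t\phi-\tau t/2\big).$$
The operator $\mathcal M$ is monotone, satisfies $\mathcal M\phi\ge\phi$, and preserves convexity. It also preserves homogeneity, because $\mathsf H_t\phi(az)=a^2\mathsf H_{t/a^2}\phi(z)$ for homogeneous $\phi$ and $a>0$.

By (16), $\frac d{dt}\mathsf H_t\Psi_i=\frac12\mathsf H_t\Delta\Psi_i\le\tau/2$, so $\mathcal M\Psi_i=\Psi_i$. The increasing sequence $\mathcal M^k\Psi_0$ is therefore bounded above by every $\Psi_i$. Its limit $\widetilde\Psi$ is finite, convex and homogeneous, and
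$$\ell_i\le\widetilde\Psi\le\Psi_i\qquad\text{for all }i.$$
These bounds force $\widetilde\Psi(z_i)=\Psi(z_i)$ and $\nabla\widetilde\Psi(z_i)=u_i$.

**Regularity.** We have $\mathsf H_t\mathcal M^k\Psi_0\le\mathcal M^{k+1}\Psi_0+\tau t/2$. Monotone convergence gives
$$\mathsf H_t\widetilde\Psi\le\widetilde\Psi+\tau t/2 .$$
For $a>0$, the smooth convex function $\mathsf H_a\widetilde\Psi$ satisfies the same inequality. Letting $t\to0$ shows that its Laplacian is at most $\tau$, so its Hessian lies between $0$ and $\tau I$. Letting $a\to0$ shows that $\widetilde\Psi$ is $\tau$-smooth and that $\Delta\widetilde\Psi\le\tau$ as a distribution, hence almost everywhere. ∎

### C.2 Proof of Theorem 2

**Upper bound.** In every block, $\gamma_i\ge\varepsilon/2$. Thus $\Lambda\le\log(16\kappa/\varepsilon)=O(\kappa)$. By Lemma 2, a block uses $O(\kappa^{1/3}\log^{2/3}(\kappa/\varepsilon))$ queries. Lemma 1 and a union bound give the required success probability.

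**Lower bound.** Suppose that a deterministic algorithm achieves accuracy $\varepsilon$ with $N\ge1$ queries in dimension $2N+2$. If $N>\kappa^2/3$, the claim already holds, because $\log(1/\varepsilon)\le\kappa$. Otherwise, set
$$\tau=11\log(3N)\le22\log\kappa,\qquad\kappa'=1+\frac{\kappa-1}\tau\ge\frac\kappa{22\log\kappa}.$$
Choose $\kappa_0$ so that this forces $\kappa'\ge4096$.

Apply Lemma 4, with condition number $\kappa'$, to the algorithm that first multiplies every oracle answer by $\mu\kappa'$. In that lemma, $s^2\le4/\sqrt{\kappa'}\le1/16$. The original algorithm therefore has error at least $\exp(-3N/\sqrt{\kappa'})$ on a function
$$\frac\mu2\|x-x^*\|^2+\frac{1-\mu}\tau\Psi(x-x^*).$$

Replace $\Psi$ by the function $\widetilde\Psi$ of Lemma 5, taking $z_i=x_i-x^*$ for the $N$ queried points. The new objective belongs to $\mathcal T_{\kappa,0}\subset\mathcal T_{\kappa,M}$. It has the same minimizer and produces the same transcript. Therefore
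$$N\ge\frac{\sqrt{\kappa'}}3\log\frac1\varepsilon\ge\frac1{15}\sqrt{\frac\kappa{\log\kappa}}\,\log\frac1\varepsilon .\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma 7 (Homogeneous tangent).** *Let $f\in\mathcal S_{\kappa,M}$ with $x^*=0$ and $f(0)=0$. There is a homogeneous, $\mu$-strongly convex, $1$-smooth $f_0$ such that $\|\nabla f(x)-\nabla f_0(x)\|\le M\|x\|^2$ for all $x$. Conversely, a homogeneous function satisfying Assumption 1 satisfies Assumption 2 with $M=0$.*

*Proof.* By Fubini's theorem, for almost every $x$, the locally Lipschitz map $t\mapsto\nabla f(tx)/t$ has derivative
$$t^{-2}\big(\nabla^2f(tx)\,tx-\nabla f(tx)\big),$$
of norm at most $M\|x\|^2$, at almost every $t>0$. Hence $f_t(x)=f(tx)/t^2$ satisfies
$$\|\nabla f_t(x)-\nabla f_{t'}(x)\|\le M|t-t'|\,\|x\|^2 .$$
By continuity, this holds for all $x$. As $t\to0$, the functions $f_t$ and their gradients converge locally uniformly, and the limit $f_0$ has the stated properties. The converse follows by differentiating $\nabla f(tx)=t\nabla f(x)$ at $t=1$. ∎

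**Lemma 8 (Classical facts).**

*(a) For $0<a<b$ and $m\ge1$, the shifted Chebyshev polynomial $C_m$ of degree $m$, normalized by $C_m(0)=1$, satisfies*
$$\max_{[a,b]}|C_m|\le2\varrho_{b/a}^m\le2e^{-2m\sqrt{a/b}} .$$

*(b) If $F$ is convex and $L$-smooth, then [15, Theorem 2.1.5]*
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\frac1{2L}\|\nabla F(x')-\nabla F(x)\|^2 .$$

*(c) Under Assumption 1, $k$ steps of Nesterov's method from the origin give $\|x_k-x^*\|^2\le(\kappa+1)e^{-k/\sqrt\kappa}$ [15, Section 2.2].*

*(d) If $\Phi:\mathbb R^d\to\mathbb R$ is convex, its Moreau envelope $\Psi(z)=\min_y\{\Phi(y)+\frac12\|z-y\|^2\}$ is convex and $1$-smooth, and $\nabla\Psi(y+u)=u$ whenever $u\in\partial\Phi(y)$.*
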